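# A Short Proof of the Policy Regret Bound for Partially Observable Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the bound $\widetilde O(H(m+\sqrt\beta)\sqrt{d_ET})$ on the policy regret of mini-batched optimistic maximum likelihood in partially observable Markov games. The theorem as printed has a proof of a few lines, but only because its definition of Eluder dimension is degenerate. With the standard definition the theorem is false, as we show with a four-state game. We recover the bound, for the same algorithm and number of batches, once two comparison constants that the original analysis hides are made explicit. We bound the first constant. Finiteness of the second is an additional assumption, and it cannot simply be dropped. The proof consists of one likelihood inequality and one application of the Eluder condition to an auxiliary random sequence.

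## 1 Introduction

A learner in a partially observable Markov game (POMG) cannot see the state, and its opponent may react to the policies it has played. Policy regret (Arora et al., 2012) accounts for this reaction by evaluating each competing policy against the response it would have provoked.

Theorem 1 of *Policy Regret Minimization in Partially Observable Markov Games*, cited below as [A], states that an algorithm called MOMLE satisfies

$$\mathrm{PR}(T)=\widetilde O\Big(H(m+\sqrt\beta)\sqrt{d_ET}\Big).\tag{1}$$

Here $H$ is the horizon, $m$ is the adversary's memory, $\beta$ is a confidence radius, and $d_E$ is the sum of the Eluder dimensions of the world and adversary operator errors. The argument runs through more than a dozen lemmas and propositions. We give a short argument and identify where an extra hypothesis is needed.

1. **The theorem as printed** (Proposition 1). We prove (1) with the definitions of [A]. This says little, because the printed Eluder condition is finite only when every error is zero.
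2. **The theorem with the standard Eluder condition** (Theorem 1). We prove (1) with $\sqrt{c_1c_2\beta}$ in place of $\sqrt\beta$. The constants $c_1,c_2$ compare operator error with observable error, and [A] absorbs their counterparts into $\widetilde O$. The radius $\beta$ counts the optimistic net used in the proof in [A]. We do not need its Posterior-Lipschitz assumption.
3. **A counterexample** (Theorem 2). With the standard Eluder condition, all assumptions of [A] can hold with $d_E\le4$ and $\beta=O(\log(T/\delta))$, while every learner can be forced to incur regret $T$.

Theorem 1 therefore falls short of what [A] intends: it does not derive $c_1,c_2=\mathrm{poly}(1/\alpha)$ from $\alpha$-weak revealing. By Theorem 2, no proof can.

### 1.1 Overview of Techniques

- **One capped sum.** If the likelihood allows total error $\lambda$ on past batches, we charge the current batch $\min\{1,\text{error}/\lambda\}$. The charges sum to $\widetilde O(d)$, where $d$ is the Eluder dimension. This replaces the dyadic count of bad batches and the separate estimate for good batches.
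- **Resampling inside the proof.** To bound the charges, we draw fresh inputs for each batch, using fewer draws when its error is larger. No block then spends more than a fixed budget in expectation, so the Eluder condition applies to the whole list at once. The same step converts a pointwise condition into a bound on expected errors.

### 1.2 Related Work

**Policy regret.** Mini-batching against bounded memory comes from Arora et al. (2012). Nguyen-Tang and Arora (2024; 2025) treat fully observed Markov games. The closest work besides [A] is Arora (2026), which obtains $\widetilde O(H\sqrt{H\beta d_ET}+mH\log T)$ for an algorithm with geometric epochs and a termination test. It assumes an operator-level revealing inequality and defines $d_E$ through trajectory-averaged errors. We neither reprove nor contradict that result.

**Batched learning.** The Eluder dimension is due to Russo and Van Roy (2013). Xiong et al. (2023) introduced the $\ell_2$-type condition and obtained the trade-off $\sqrt{dT}+dT/K$ for $K$ equal batches. Their rare-switching rule and the test of Arora (2026) stop a policy once it has accumulated enough error. Our resampling is a version of this idea that takes place only in the analysis. The capped sum has the form of the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

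**Partial observability.** Optimistic maximum likelihood, optimistic nets and operator telescoping are taken from Liu et al. (2022). Our likelihood lemma is the classical square-root argument (Wong and Shen, 1995; see also Chen et al., 2022). We claim no novelty for these tools, and we prove everything we use.

## 2 Problem Setup and Preliminaries

**Interaction protocol.** All state, action and observation sets are finite. An episode has $H$ steps and starts from a fixed law $\rho_0$. At each step the hidden state emits a private observation to each player, both players act on their own histories, and the state moves. The world parameter $\theta\in\Theta$ specifies the transitions and emissions.

The learner sees $\tau=(z_1,\dots,z_H)$, where $z_h=(o_h,a_h)$ is its observation and action. We write $\tau_h$ for the prefix of length $h$. The learner's return is a known function of $\tau$ with values in $[0,H]$.

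**Policy regret.** In episode $t$ the learner plays $\pi^t\in\Pi$ and the adversary plays $\mathcal R_t(\pi^1,\dots,\pi^t)$. With $V_\theta^{\pi,\mu}$ denoting the expected return,

$$\mathrm{PR}(T)=\sup_{\pi\in\Pi}\sum_{t=1}^T\Big(V_{\theta^\star}^{\pi,\mathcal R_t(\pi,\dots,\pi)}-V_{\theta^\star}^{\pi^t,\mathcal R_t(\pi^1,\dots,\pi^t)}\Big).$$

Throughout, $T\ge2$ and $\delta\in(0,1)$.

## 3 Structural Assumptions

### 3.1 Adversary Behavior Model

**Assumption 1** (Bounded memory and stationarity). For some $m\ge1$ and all $t\ge m$, we have $\mathcal R_t(\pi^1,\dots,\pi^t)=g_{\Phi^\star}(\pi^{t-m+1},\dots,\pi^t)$. The pair $\xi^\star=(\theta^\star,\Phi^\star)$ lies in a known class $\Xi=\Theta\times\Psi$.

For $\xi=(\theta,\Phi)$, let $P_\xi^\pi$ be the law of $\tau$ when $\pi$ faces $g_\Phi(\pi,\dots,\pi)$ in world $\theta$, and let $V^\pi(\xi)$ be its expected return. Write $P_\star^\pi=P_{\xi^\star}^\pi$ and

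$$\mathrm{TV}_\xi(\pi)=\tfrac12\|P_\xi^\pi-P_\star^\pi\|_1,\qquad \ell_\xi(\pi)=\Big\|\sqrt{P_\xi^\pi}-\sqrt{P_\star^\pi}\Big\|_2^2 .$$

Cauchy–Schwarz gives $\mathrm{TV}_\xi^2\le\ell_\xi$.

Two further assumptions appear in [A]. The adversary is *Posterior-Lipschitz*: its action law is Lipschitz in its posterior prediction of the learner's action. The world is *$(\kappa,\alpha)$-weakly revealing*: its $\kappa$-step emission matrices have least singular value at least $\alpha$. Our upper bounds use neither, and our counterexample satisfies both.

### 3.2 Calibrated Errors

An *error family* consists of functions $f_\xi:\mathcal X\to[0,R]$ for $\xi\in\Xi$, where $R\ge1$, and finitely supported laws $\nu_\pi$ on $\mathcal X$ for $\pi\in\Pi$. Put $\mathcal E_\xi(\pi)=\mathbb E_{x\sim\nu_\pi}f_\xi(x)$.

**Assumption 2** (Calibration). There are $c_1,c_2\ge1$ such that, for all $\xi$ and $\pi$,

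$$\mathrm{TV}_\xi(\pi)^2\le c_1\,\mathcal E_\xi(\pi),\qquad \mathcal E_\xi(\pi)\le c_2\,\ell_\xi(\pi).$$

For operator errors, the first inequality corresponds to Lemma 6 of [A], as applied in its Lemma 12. The second corresponds to its inequalities (25)–(26).

## 4 Main Results

### 4.1 Mini-batched Optimistic MLE

**Algorithm 1** (MOMLE, from [A]). Set $n=\lfloor T/K\rfloor$ and $\mathcal C_0=\Xi$. For $j=1,\dots,K$:

1. Choose $(\pi_j,\xi_j)$ maximizing $V^\pi(\xi)$ over $\Pi\times\mathcal C_{j-1}$.
2. If $j=1$ or $\pi_j\ne\pi_{j-1}$, play $\pi_j$ for $m-1$ unrecorded episodes.
3. Play $\pi_j$ for $n$ recorded episodes.
4. Let $\mathcal L_j(\xi)$ be the sum of $\log P_\xi^\pi(\tau)$ over all pairs $(\pi,\tau)$ recorded so far. Set $\mathcal C_j=\{\xi\in\Xi:\mathcal L_j(\xi)\ge\sup_{\xi'\in\Xi}\mathcal L_j(\xi')-\beta\}$.

As in [A], we take the maximizers to exist. We analyze the full schedule and count regret over the first $T$ episodes. If the schedule ends earlier, the remaining episodes are played arbitrarily.

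### 4.2 Operator Decomposition

**Lemma 1** (Causal factorization). *There are a probability vector $q_0$ and nonnegative matrices $W_h^\theta$ and $G_h^{\Phi,\pi}(z)$ such that $W_h^\theta$ and $\sum_zG_h^{\Phi,\pi}(z)$ are column-stochastic and*

$$P_\xi^\pi(\tau)=\mathbf 1^\top J_H^\xi(z_H)\cdots J_1^\xi(z_1)q_0,\qquad J_h^\xi(z)=G_h^{\Phi,\pi}(z)W_h^\theta .\tag{2}$$

The factorization is the idea of [A], and Arora (2026) constructs one on the histories of both players. Our upper bounds hold for any representation with these properties. Any dependence of the starting vector on $\theta$ is counted as part of $W_1^\theta$.

Stars denote true operators. For $P_\star^\pi(\tau)>0$, let $q_h$ be $J_h^\star(z_h)\cdots J_1^\star(z_1)q_0$ normalized to have sum one. Define

$$w_h=\|(W_h^\theta-W_h^\star)q_{h-1}\|_1^2,\qquad 
\gamma_h=\mathbb E_{z\sim P_\star^\pi(\cdot\mid\tau_{h-1})}\big\|(G_h^{\Phi,\pi}(z)-G_h^\star(z))W_h^\star q_{h-1}\big\|_1^2 .$$

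Both lie in $[0,4]$. The world and adversary classes of [A] consist of the window sums

$$\mathsf F_\theta(\pi,\tau,h)=\sum_{t=h}^{\min\{h+\kappa-1,H\}}w_t,\qquad 
\mathsf G_\Phi(\pi,\tau,h)=\sum_{t=h}^{\min\{h+\kappa-1,H\}}\gamma_t .$$

The *operator error family* is $f_\xi=H(\mathsf F_\theta+\mathsf G_\Phi)$, with $R=8\kappa H$. Its law $\nu_\pi$ draws $\tau\sim P_\star^\pi$ and an independent uniform $h\in[H]$. In particular, $\mathcal E_\xi(\pi)\ge\sum_h\mathbb E(w_h+\gamma_h)$.

**Lemma 2** (Telescoping). *Let $p_\pi$ be the smallest positive one-step probability $P_\star^\pi(z\mid\tau_{h-1})$. The operator errors satisfy $\mathrm{TV}_\xi(\pi)^2\le2Hp_\pi^{-2}\,\mathcal E_\xi(\pi)$.*

So $c_1=2H/p^2$ is admissible whenever $p=\inf_\pi p_\pi>0$. Lemma 9 of [A] also relies on such a lower bound. Its Lemma 12 omits the factor that Cauchy–Schwarz contributes over the $H$ steps.

### 4.3 Eluder Conditions

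Fix a universal constant $C\ge1$.

**Definition 1** ($\ell_2$-type Eluder dimension). The dimension of a class of $[0,R]$-valued functions is the least positive integer $d$ with the following property. For all $t$, all functions $f^1,\dots,f^t$ in the class, all inputs $x^1,\dots,x^t$ and all $\lambda\ge R$,

$$\max_{s\le t}\sum_{i<s}f^s(x^i)\le\lambda\quad\Longrightarrow\quad\sum_{i\le t}f^i(x^i)\le Cd\lambda\log(et).\tag{3}$$

We call this the standard definition, as the threshold $\lambda\ge R$ is the one in Xiong et al. (2023, Section 3). The *printed* definition in [A] demands (3) for every $\lambda>0$, with $\log t$ in place of $\log(et)$.

Let $d_E$ be the sum of the dimensions of the $[0,4\kappa]$-valued classes $\{\mathsf F_\theta\}$ and $\{\mathsf G_\Phi\}$. The operator error family has dimension at most $d_E$. Indeed, its premise at level $\lambda\ge8\kappa H$ gives the premise for each summand at level $\lambda/H\ge4\kappa$, and the two conclusions add.

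### 4.4 Policy Regret Bounds

**Covering number.** An *optimistic net* is a set of functions $U=(U^\pi(\tau))_{\pi,\tau}\ge0$ with two properties:

- $\sum_\tau U^\pi(\tau)\le1+1/T$ for every member $U$ and every $\pi$.
- Each $\xi\in\Xi$ has a member $U$ with $P_\xi^\pi(\tau)\le U^\pi(\tau)$ for all $\pi,\tau$.

Let $N$ be the least size of such a net. Appendix A of [A] uses both properties, although its theorem names an ordinary cover in the metric $\sup_\pi\|P_\xi^\pi-P_{\xi'}^\pi\|_1$. If there are $Q$ trajectories, an ordinary cover of radius $1/(TQ)$ becomes an optimistic net on adding $1/(TQ)$ to every probability.

**Theorem 1** (Policy regret of MOMLE). *Suppose Assumptions 1 and 2 hold for an error family of dimension at most $d$. Run Algorithm 1 with $2\le K\le T$ and $\beta=c(\log N+\log(K/\delta))$, where $c\ge5$. With probability at least $1-\delta$,*

$$\mathrm{PR}(T)\le H\Big(mK+\frac{DT}{K}+2\sqrt{c_1c_2\,\beta DT}\Big),\qquad D=9Cd\log(2eRT).$$

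*In particular, $K=\lceil\sqrt{dT}\rceil$ gives $\mathrm{PR}(T)=\widetilde O\big(H(m+\sqrt{c_1c_2\beta})\sqrt{dT}\big)$.*

**Corollary 1** (Operator errors). *Under Assumption 1, if the operator errors are calibrated, then (1) holds with $K=\lceil\sqrt{d_ET}\rceil$, up to the factor $\sqrt{c_1c_2}$.*

**Corollary 2** (Observable errors). *Under Assumption 1 alone, (1) holds with $d_E$ replaced, in the bound and in $K$, by the dimension of $\{\pi\mapsto\mathrm{TV}_\xi(\pi)^2:\xi\in\Xi\}$. Only a factor $O(\log T)$ is hidden.*

For Corollary 2, take $\nu_\pi$ to be the point mass at $\pi$, so that $R=c_1=c_2=1$.

**Proposition 1** (The theorem as printed). *Suppose Assumption 1 holds and $d_E$ is finite under the printed definition. For every $\beta>0$, including the radius specified in [A], Algorithm 1 with $K=\lceil\sqrt{d_ET}\rceil$ satisfies $\mathrm{PR}(T)\le2Hm\sqrt{d_ET}$.*

**Theorem 2** (Calibration cannot be dropped). *For every $T\ge2$ there is a class of $4T^2$ models with four states, $H=2$, $m=\kappa=\alpha=1$ and Posterior-Lipschitz constant $0$, for which the following holds. For every learner, some true model has $d_E\le4$ under Definition 1 and gives $\mathrm{PR}(T)=T$ with probability at least $1/2$.*

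For this class, either covering number gives $\beta=O(\log(T/\delta))$, so (1) would promise regret $\widetilde O(\sqrt T)$.

**Comparison with prior work.** Apart from the calibration step, we remove four parts of the proof in [A]:

- the reduction to an augmented POMDP;
- the transport of errors between policies (its Lemmas 7 and 10 and Corollary 3);
- the dyadic decomposition (its Proposition 4);
- the separate bounds for bad and good batches (its Lemmas 11 and 12).

We also justify the use of a pointwise Eluder condition on expectations, which [A] leaves unproved. The analysis of Arora (2026) must handle a termination test and count data-dependent switches. Neither arises here, though that algorithm has a better stated dependence on $m$.

**Proof overview of Theorem 1.**

1. The true model stays feasible, and every feasible model fits the past policies (Appendix A).
2. Optimism bounds each batch's regret by total variation (Appendix B).
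3. The capped errors sum to at most $D$, and Cauchy–Schwarz finishes the proof (Appendix C).

Appendix D proves Lemmas 1 and 2. Appendix E proves Proposition 1 and Theorem 2.

## 5 Conclusion and Discussion

For calibrated errors, the regret of MOMLE follows from a likelihood bound and a single use of the Eluder condition. Weak revealing does not supply calibration, because a wrong world and a wrong adversary can cancel in everything the learner sees. One must either exclude this cancellation or measure complexity on the observable process, as in Corollary 2. It would be useful to find checkable conditions under which $c_2$ is small.

## References

[A] Anonymous. Policy regret minimization in partially observable Markov games. Manuscript under double-blind review.

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

R. Arora. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.

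R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

F. Chen, Y. Bai, and S. Mei. Partially observable RL with B-stability: unified structural condition and sharp sample-efficient algorithms. arXiv:2209.14990, 2022.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

T. Nguyen-Tang and R. Arora. Learning in Markov games with adaptive adversaries: policy regret, fundamental barriers, and efficient algorithms. *NeurIPS*, 2024.

T. Nguyen-Tang and R. Arora. Policy-regret minimization in Markov games with function approximation. *ICML*, 2025.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23(2), 1995.

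N. Xiong, Z. Wang, and Z. Yang. A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468, 2023.

## A Validity of Confidence Sets

In a recorded episode of batch $j$, the latest $m$ policies all equal $\pi_j$. Given the past, its trajectory therefore has law $P_\star^{\pi_j}$. Also, $c\ge5$ and $K\ge2$ imply $\beta\ge2\log(eKN/\delta)$.

**Lemma 3.** *With probability at least $1-\delta$, for all $j\le K$, we have $\xi^\star\in\mathcal C_j$ and*

$$n\sum_{i\le j}\ell_\xi(\pi_i)\le4\beta\qquad\text{for all }\xi\in\mathcal C_j.$$

*Proof.* For a member $U$ of a smallest net, put $\rho(\pi)=\sum_\tau\sqrt{U^\pi(\tau)P_\star^\pi(\tau)}$. Define

$$Z_j(U)=\prod_{(\pi,\tau)}\sqrt{\frac{U^\pi(\tau)}{P_\star^\pi(\tau)}}\;e^{1-\rho(\pi)},$$

where the product runs over the $jn\le T$ recorded episodes of the first $j$ batches. Each factor has conditional mean $\rho e^{1-\rho}\le1$, so $\mathbb EZ_j(U)\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $Z_j(U)\le KN/\delta$ for all $j$ and $U$.

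Fix $\xi$, and let $U$ dominate it. Then

$$\Big\|\sqrt{U^\pi}-\sqrt{P_\xi^\pi}\Big\|_2^2\le\sum_\tau(U^\pi-P_\xi^\pi)(\tau)\le\frac1T,\qquad 
\Big\|\sqrt{U^\pi}-\sqrt{P_\star^\pi}\Big\|_2^2\le2(1-\rho(\pi))+\frac1T .$$

Since $\|x+y\|_2^2\le2\|x\|_2^2+2\|y\|_2^2$, we get $1-\rho(\pi)\ge\ell_\xi(\pi)/4-1/T$. Substituting this and $U^\pi\ge P_\xi^\pi$ into $2\log Z_j(U)$ gives

$$\mathcal L_j(\xi)-\mathcal L_j(\xi^\star)+\frac n2\sum_{i\le j}\ell_\xi(\pi_i)\le2\log(eKN/\delta)\le\beta .$$

This holds for every $\xi$, so dropping the sum shows $\xi^\star\in\mathcal C_j$. If $\xi\in\mathcal C_j$, the likelihood difference is at least $-\beta$, which gives the second claim. ∎

## B Policy Regret and Optimism

Let $\Delta_j=\sup_\pi V^\pi(\xi^\star)-V^{\pi_j}(\xi^\star)\in[0,H]$. A recorded episode occurs at a time $t\ge m$, when each comparator $\pi$ earns $V^\pi(\xi^\star)$. Each recorded episode of batch $j$ thus costs at most $\Delta_j$.

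There are at most $(m-1)K$ warm-up episodes and fewer than $K$ leftover episodes, each costing at most $H$. Hence

$$\mathrm{PR}(T)\le HmK+n\sum_{j=1}^K\Delta_j.\tag{4}$$

If $\xi^\star\in\mathcal C_{j-1}$, then the choice of $(\pi_j,\xi_j)$ and the range of the return give

$$\Delta_j\le V^{\pi_j}(\xi_j)-V^{\pi_j}(\xi^\star)\le H\,\mathrm{TV}_{\xi_j}(\pi_j).\tag{5}$$

## C Bounding Cumulative Regret via Resampling

### C.1 The Capped Sum

**Lemma 4.** *Let $f_1,\dots,f_K$ belong to a $[0,R]$-valued class of dimension at most $d$. Let $\nu_1,\dots,\nu_K$ be finitely supported laws, and put $E_{ji}=\mathbb E_{\nu_i}f_j$. If $\lambda>0$ and $\sum_{i<j}E_{ji}\le\lambda$ for every $j$, then*

$$\sum_{j=1}^K\min\Big\{1,\frac{E_{jj}}\lambda\Big\}\le9Cd\log(et_0),\qquad t_0=2K\max\Big\{1,\frac{R\log(eK)}\lambda\Big\}.$$

*Proof.* Dividing the functions and $\lambda$ by $R$, we may assume $R=1$. Set

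$$L=\max\{\lambda,\log(eK)\},\qquad k_i=\Big\lceil\frac L{\max\{\lambda,E_{ii}\}}\Big\rceil\le\frac{2L}{\max\{\lambda,E_{ii}\}}.$$

The inequality holds because the ratio being rounded is at least $1$. In particular, $\sum_ik_i\le2KL/\lambda=t_0$.

Form a list of $K$ consecutive blocks. Block $i$ has $k_i$ inputs drawn from $\nu_i$, each paired with the function $f_i$. All draws are independent. Let $S_j$ be the sum of $f_j$ over all inputs in blocks $1,\dots,j$. Then

$$\mathbb ES_j=\sum_{i<j}k_iE_{ji}+k_jE_{jj}\le2L+2L=4L.$$

Independence and the inequality $e^y\le1+2y$ on $[0,1]$ give $\mathbb Ee^{S_j}\le e^{2\mathbb ES_j}\le e^{8L}$. For $\Lambda=\max\{1,S_1,\dots,S_K\}$, Jensen's inequality yields

$$\mathbb E\Lambda\le\log\mathbb Ee^{\Lambda}\le\log\big((K+1)e^{8L}\big)\le9L.$$

Every realization of the list satisfies the premise of (3) at level $\Lambda$. Taking the expectation of its conclusion,

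$$L\sum_j\min\{1,E_{jj}/\lambda\}\le\sum_jk_jE_{jj}\le Cd\log(et_0)\,\mathbb E\Lambda\le9LCd\log(et_0).\qquad∎$$

### C.2 Final Regret Bound

*Proof of Theorem 1.* Fix a run in the event of Lemma 3, and put $\lambda=4c_2\beta/n$. Since $\xi_j\in\mathcal C_{j-1}$, calibration gives $\sum_{i<j}\mathcal E_{\xi_j}(\pi_i)\le\lambda$ for all $j$.

Lemma 4 is a deterministic statement, so it applies to the functions $f_{\xi_j}$ and laws $\nu_{\pi_j}$ of this run. As $\beta\ge\log(eK)$, we have $t_0\le2KRn\le2RT$. Therefore

$$u_j:=\min\{1,\mathcal E_{\xi_j}(\pi_j)/\lambda\}\qquad\text{satisfies}\qquad\sum_ju_j\le D.$$

If $u_j=1$, then $\Delta_j\le Hu_j$. Otherwise (5) and calibration give $\Delta_j\le H\sqrt{c_1\lambda u_j}$. By Cauchy–Schwarz and $nK\le T$,

$$n\sum_j\Delta_j\le Hn\Big(D+\sqrt{c_1\lambda KD}\Big)\le H\Big(\frac{DT}K+2\sqrt{c_1c_2\beta DT}\Big).$$

Together with (4), this proves the first bound.

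If $d\le T$, then $K=\lceil\sqrt{dT}\rceil$ lies in $[2,T]$ and between $\sqrt{dT}$ and $2\sqrt{dT}$, which gives the second bound. If $d>T$, that bound follows from $\mathrm{PR}(T)\le HT$. ∎

## D Telescoping via Operator Decomposition

*Proof of Lemma 1.* Index coordinates by complete histories, which list the states and both players' observations and actions. Let $q_0$ be the unit mass on the empty history.

The matrix $W_h^\theta$ appends the state and the two observations of step $h$, with their probabilities in world $\theta$. The matrix $G_h^{\Phi,\pi}(o,a)$ sends a history to zero unless its last learner observation is $o$. Otherwise it appends $(a,b)$, for each $b$, with the probability that $\pi$ plays $a$ and $g_\Phi(\pi,\dots,\pi)$ plays $b$.

The required column sums are one. The product in (2) adds up the probabilities of the complete histories consistent with $\tau$. ∎

*Proof of Lemma 2.* Total variation equals $\sum_\tau(P_\star^\pi-P_\xi^\pi)_+(\tau)$, so only trajectories with $P_\star^\pi(\tau)>0$ contribute. For these,

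$$P_\xi^\pi(\tau)-P_\star^\pi(\tau)=\sum_hP_\star^\pi(\tau_{h-1})\,\mathbf 1^\top J_H^\xi(z_H)\cdots J_{h+1}^\xi(z_{h+1})\,(J_h^\xi-J_h^\star)(z_h)\,q_{h-1}.$$

The column sums give $\sum_z\|G_h^{\Phi,\pi}(z)v\|_1\le\|v\|_1$ for every real vector $v$, and likewise for $J_h^\xi$. Take absolute values and sum over $\tau$. Summing over the suffix $z_{h+1},\dots,z_H$ removes the factors after step $h$. Now use

$$J_h^\xi-J_h^\star=G_h^{\Phi,\pi}(W_h^\theta-W_h^\star)+(G_h^{\Phi,\pi}-G_h^\star)W_h^\star .$$

Summed over $z_h$, the first term contributes at most $\sqrt{w_h}$. The second is summed only over $z_h$ of conditional probability at least $p_\pi$, so by Jensen's inequality it contributes at most $p_\pi^{-1}\sqrt{\gamma_h}$. Thus

$$\mathrm{TV}_\xi(\pi)\le p_\pi^{-1}\sum_h\mathbb E\big(\sqrt{w_h}+\sqrt{\gamma_h}\big)\le p_\pi^{-1}\sqrt{2H\,\mathcal E_\xi(\pi)}.\qquad∎$$

## E Supplementary Explanations for the Assumptions

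### E.1 The Printed Eluder Condition

*Proof of Proposition 1.* Each of the two classes contains the zero function, given by the true parameter. Take any member $f$ and any input $x$. The sequence $f^1=f$, $f^2=0$, $x^1=x^2=x$ satisfies the premise of (3) for every $\lambda>0$. Letting $\lambda\downarrow0$ gives $f(x)=0$.

So $w_h=\gamma_h=0$ along every trajectory with $P_\star^\pi(\tau)>0$, and hence $J_h^\xi(z_h)q_{h-1}=J_h^\star(z_h)q_{h-1}$. By induction on $h$ and (2), we get $P_\xi^\pi(\tau)=P_\star^\pi(\tau)$ on these trajectories. They carry total mass one, so $P_\xi^\pi=P_\star^\pi$ for all $\xi$ and $\pi$.

Every $\pi_j$ therefore maximizes $V^\pi(\xi^\star)$, and (4) gives $\mathrm{PR}(T)\le HmK\le2Hm\sqrt{d_ET}$. ∎

### E.2 Cancellation between World and Adversary

*Proof of Theorem 2.* We hide a standard needle-in-a-haystack problem behind two errors that cancel.

**World.** Both players have action set $[2T]$ and observe the state, which is one of *start*, *win*, *lose* and *alarm*. Play begins at *start*, and the other states are absorbing. For $u\in[2T]$, world $\theta_u$ moves from *start* under actions $(a,b)$ to

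- *alarm* if $b\ne u$;
- *win* if $a=b=u$;
- *lose* otherwise.

The return is $1$ if the second state is *win*, and $0$ otherwise. The emission matrix is the identity, so $\kappa=\alpha=1$.

**Players.** For $v\in[2T]$, adversary $\Phi_v$ always plays $v$. It is stationary, has memory $1$ and has Lipschitz constant $0$. The class $\Xi$ contains all $4T^2$ pairs $(\theta_u,\Phi_v)$. The class $\Pi$ consists of the constant-action policies. The true model is a matched pair $(\theta_u,\Phi_u)$.

**Eluder dimension.** Use the representation of Appendix D. Every $q_h$ is then a point mass. Let $v\ne u$.

The true adversary plays $u$, so $\theta_v$ moves to *alarm* while $\theta_u$ does not. Hence $\mathsf F_{\theta_v}=4\cdot\mathbf 1\{h=2\}$. The operator of $\Phi_v$ appends $v$ where the true one appends $u$, so $\mathsf G_{\Phi_v}\equiv4$.

Each class therefore consists of zero and a single other function $f\le4$. Apply the premise of (3) at the last index where $f$ is used, if there is one. This gives $\sum_if^i(x^i)\le\lambda+4\le2\lambda$ for $\lambda\ge4$. Each dimension is at most $2$, so $d_E\le4$.

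**Regret lower bound.** Draw $u$ uniformly and fix the learner's internal randomness. List the $T$ first-step actions it would choose if every episode ended in *lose*. With probability at least $1/2$, the list omits $u$. In that case every episode does end in *lose*, while the policy that plays $u$ always wins. So $\mathrm{PR}(T)=T$. Averaging gives a fixed $u$ for which this event has probability at least $1/2$. ∎

**Remark 1.** Here $p_\pi=1$, so $c_1=4$ is admissible and only the second calibration inequality fails. For $v\ne u$, the model $(\theta_v,\Phi_v)$ produces exactly the true law under any action outside $\{u,v\}$, although both its operator errors are nonzero. This also contradicts inequalities (25)–(26) of [A].

**Remark 2.** Any fixed threshold $\lambda_0>0$ in Definition 1 gives $d_E\le2\lceil1+4/\lambda_0\rceil$, so the choice of threshold does not matter. To obtain square matrices indexed by the learner's observations, as in [A], add never-emitted symbols until they outnumber the histories over the four real symbols. Then fill the unused columns identically for all models. The errors and $\alpha$ are unchanged.
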